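# Worst-Case Parameters on a Random Structure: Partition Functions and the Kesten–Stigum Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

While a graphical model is trained, its structure stays fixed and its parameters change. We ask how large the parameters may be if the partition function is to be approximable for all of them on one given structure. We consider pairwise models on a random $\Delta$-regular graph with $n$ vertices, whose edge parameters are bounded by $\omega$ and chosen after the graph is seen. If their squared Euclidean norm is at most $\delta n$, for a small constant $\delta$, the computational threshold is the Kesten–Stigum bound $(\Delta-1)\tanh^2\omega=1$. Below it, there is a deterministic approximation scheme for any fixed number of states. Above it, even a factor $\exp(n^\delta)$ is out of reach after unlimited preprocessing of the graph into polynomial-size advice, unless $\mathbf{NP}\subseteq\mathbf{P/poly}$. Without the Euclidean constraint, binary models have a randomized approximation scheme for $\omega<1/(4\sqrt{\Delta-1})$. This rests on a spectral theorem: with high probability, *every* signing of a random regular graph has only a bounded number of eigenvalues outside any fixed neighborhood of the Ramanujan interval.

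## 1. Introduction

Parameter estimation evaluates the partition function many times on the same graph. Piatkowski & Morik (2016) therefore split their quadrature method into an expensive stage, which sees only the structure, and a cheap stage, which receives the parameters. Their guarantee covers all parameter vectors of bounded norm, with a running time that grows exponentially in that norm. This raises a basic question. On a given structure, up to which norm can any such scheme be efficient?

Two kinds of answers are known. Write $b=\Delta-1$. If both the graph and the parameters are worst-case, binary models are tractable for $b\tanh\omega<1$ (Weitz, 2006; Zhang et al., 2011) and hard for $b\tanh\omega>1$ (Sly & Sun, 2012; Galanis et al., 2016). On a random graph, couplings of order $1/\sqrt b$ can be handled if their signs are independent of the graph (Eldan et al., 2022; Anari et al., 2024), or if they are all equal (Koehler et al., 2022). Neither assumption holds during learning, where the parameters adapt to the graph.

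Spectral results have a similar limitation. Good signings exist (Marcus et al., 2015), and random signings of typical graphs are nearly Ramanujan (Mohanty et al., 2020), but we need to control all signings at once. Adversarial labels on random graphs have been studied for unique games (Kolla et al., 2011). Hardness on a structure known in advance has been studied for inference at large treewidth (Chandrasekaran et al., 2008) and for specially constructed factor graphs (Feige & Jozeph, 2012). To our knowledge, no earlier work locates a threshold for worst-case parameters on a random structure.

The following statements hold with high probability over a random $\Delta$-regular graph, for fixed $\Delta\ge3$ and $\omega$.

- If $b\tanh^2\omega<1$, a deterministic algorithm approximates the partition function within $1\pm\varepsilon$ in time $\mathrm{poly}(n/\varepsilon)$. It allows any fixed number of states, arbitrary vertex parameters, and all edge parameters that are bounded by $\omega$ and have squared Euclidean norm at most $\delta n$, where $\delta=\delta(\Delta,\omega)>0$ (Theorem 4).
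- If $b\tanh^2\omega>1$, no scheme with polynomial-size advice about the graph achieves a factor $\exp(n^\delta)$ in polynomial time, unless $\mathbf{NP}\subseteq\mathbf{P/poly}$. This holds already for zero-field Ising models of squared norm at most $n^{1-\delta}$ (Theorem 12).
- For fixed $\eta>0$, every weighting of the edges by numbers in $[-1,1]$ has $O(1)$ eigenvalues of modulus above $2\sqrt b+\eta$ (Theorem 7). Consequently, binary models with $\omega<1/(4\sqrt b)$ admit polynomial-time randomized approximation and sampling, with no Euclidean constraint (Theorem 8).

For a Euclidean budget such as $n/\ln n$, the threshold is thus exactly the bound of Kesten & Stigum (1966). For binary models with no budget, the tractable radius is of order $\Delta^{-1/2}$, against $\Delta^{-1}$ on worst-case graphs. In that case our two bounds differ by a factor that tends to $4$ as $\Delta\to\infty$, and we do not close this gap.

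## 2. Notation and background

### 2.1. Graphical Models

Let $G=(V,E)$ have $n$ vertices, each with at most $q$ states. The parameter vector $\theta=(\theta_V,\theta_E)$ has one entry per state of a vertex and one per joint state of an edge:

$$\psi(x)=\exp\Big(\sum_v\theta_v(x_v)+\sum_{uv\in E}\theta_{uv}(x_u,x_v)\Big),\qquad Z(\theta)=\sum_x\psi(x),\qquad \mathbb P_\theta=\psi/Z .$$

We write $\Theta(\omega,B)$ for the set of $\theta$ with $\|\theta_E\|_\infty\le\omega$ and $\|\theta_E\|_2^2\le B$. Vertex parameters are unrestricted. The *strength* of an edge is

$$J_e=\tfrac14\max_{a,a',c,c'}\big[\theta_e(a,c)+\theta_e(a',c')-\theta_e(a,c')-\theta_e(a',c)\big]\le\|\theta_e\|_\infty .$$

A zero-field Ising model has states $\pm1$, $\theta_V=0$ and $\theta_e(a,c)=w_e\,ac$. We call $w_e$ the coupling and write $\langle\cdot\rangle$ for expectations. The running times of our algorithms count operations on real numbers.

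**Definition 1.** *A* decoupled scheme *for a sequence of graphs $G_n$ consists of advice strings of polynomial length, which may depend on $G_n$ in any way, and a randomized polynomial-time algorithm. Given the advice and a rational $\theta$, the algorithm returns an estimate of $Z(\theta)$ that meets its guarantee with probability at least $3/4$.*

We use four known results.

**(F1)** A positive matrix whose cross-ratios are at most $e^{4J}$ contracts the Hilbert distance $d(\pi,\pi')=\max_{c,c'}\ln\frac{\pi(c)\pi'(c')}{\pi(c')\pi'(c)}$ by the factor $\tanh J$ (Birkhoff, 1957).

**(F2)** Let $c>1$. Let a symmetric matrix $M$ have $d_+$ eigenvalues above $1-1/c$, and negative eigenvalues of total modulus $s$. For any field $f$, the sum of $\exp(\frac12\sigma^\top M\sigma+f^\top\sigma)$ over $\{\pm1\}^n$ can be approximated within $e^{\pm\varepsilon}$, with probability $1-e^{-n}$, in time $(n\|M\|)^{O(d_++1)}e^{O(cs)}/\varepsilon^2$. The distribution can be sampled within total variation $\varepsilon$ in time $(n\|M\|\ln\frac1\varepsilon)^{O(d_++1)}e^{O(cs)}$ (Koehler et al., 2022, Theorem 1.1).

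**(F3)** In a zero-field Ising model with all $w_e\ge0$, $\langle\sigma_u\sigma_v\rangle$ is at least the probability that $u$ and $v$ are connected when each edge is open independently with probability $\tanh w_e$. This is the comparison between random-cluster and product measures (Grimmett, 2006, Chapters 1 and 3).

**(F4)** For some $\gamma_0>0$, it is **NP**-hard to approximate the maximum cut of a cubic graph on $M$ vertices within $\gamma_0M$ (Alimonti & Kann, 2000).

### 2.2. Random Structures and Chebyshev Polynomials

Throughout, $n$ is even, $G$ is a uniformly random $\Delta$-regular graph, and $A_G$ is its adjacency matrix. With high probability (w.h.p.), $G$ is *typical*, meaning that:

- all eigenvalues but the largest have modulus at most $2\sqrt b+o(1)$ (Friedman, 2008);
- for each fixed $r$, the ball of radius $r$ is a tree at all but $o(n)$ vertices.

The configuration model pairs $\Delta n$ half-edges uniformly at random. It is simple with probability bounded away from zero, and is then uniform (Bollobás, 1980). Events of vanishing probability therefore transfer from it to $G$.

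Let $A_r$ count non-backtracking walks of length $r$. Then $A_r=p_r(A_G)$, where $p_0=1$ and, in terms of Chebyshev polynomials of the second kind,

$$p_r(\lambda)=b^{r/2}\big(U_r-b^{-1}U_{r-2}\big)\big(\lambda/2\sqrt b\big),\qquad |p_r|\le 2(r+1)b^{r/2}\ \text{ on } I=[-2\sqrt b,2\sqrt b]. \tag{1}$$

Let $\mu$ be the spectral measure of the $\Delta$-regular tree, which is supported on $I$. For $0\le t<b^{-1/2}$ put

$$g_t(\lambda)=\frac{1-t\lambda+bt^2}{1-t^2}.$$

On $I$ we have $1/g_t=\sum_r t^rp_r$. Hence $\int g_t^{-1}d\mu=1$ and $\int\lambda g_t^{-1}d\mu=\Delta t$. Since $\partial_tg_t=(2\Delta t-(1+t^2)\lambda)/(1-t^2)^2$, we get $\partial_t\int\ln g_t\,d\mu=\Delta t/(1-t^2)$. Therefore

$$\int g_t^{-1}\,d\mu=1,\qquad \int\ln g_t\,d\mu=-\frac\Delta2\ln(1-t^2). \tag{2}$$

## 3. Algorithm

The first algorithm applies interval arithmetic to the vertex-deletion recursion of Weitz (2006) and Gamarnik & Katz (2012).

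Let $v$ have neighbors $u_1,\dots,u_d$, and fix two states $a,a'$ of $v$. Obtain a model $\mathcal M_i$ by deleting $v$, adding $\theta_{vu_j}(a,\cdot)$ to $\theta_{u_j}$ for $j<i$, and adding $\theta_{vu_j}(a',\cdot)$ to $\theta_{u_j}$ for $j>i$. Let $\pi_i$ be the marginal of $u_i$ in $\mathcal M_i$. Switching the edges at $v$ from $a'$ to $a$ one at a time gives

$$\ln\frac{\mathbb P(x_v=a)}{\mathbb P(x_v=a')}=\theta_v(a)-\theta_v(a')+\sum_{i=1}^dF_i(\pi_i),\qquad F_i(\pi)=\ln\frac{\sum_ce^{\theta_{vu_i}(a,c)}\pi(c)}{\sum_ce^{\theta_{vu_i}(a',c)}\pi(c)}. \tag{3}$$

**Algorithm 1** ENCLOSE$(\mathcal M,v,\ell)$

*Output:* an interval containing (3), for each pair $(a,a')$. For each pair:

1. If $\ell=0$, let each $\Pi_i$ be the set of all probability vectors.
2. Otherwise, let $\Pi_i$ be the set of those whose log-ratios lie in the intervals ENCLOSE$(\mathcal M_i,u_i,\ell-1)$.
3. Compute the interval $F_i(\Pi_i)$ by two linear-fractional programs.
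4. Return $\theta_v(a)-\theta_v(a')+\sum_iF_i(\Pi_i)$.

The second algorithm treats binary models. Up to a constant factor, such a model has the form $\exp(\frac12\sigma^\top M\sigma+f^\top\sigma)$, where $M$ is supported on the edges and $|M_{uv}|\le\omega$.

**Algorithm 2** SHIFT$(M,f,\eta)$

1. Put $s=\omega(2\sqrt b+\eta)$.
2. Apply (F2) to $M+sI$ and $f$.
3. Divide the estimate of the partition function by $e^{sn/2}$.

### 3.1. Complexity-decoupling

Algorithm 1 returns valid enclosures on every graph. The structure determines only how deep the recursion has to go. We will see that one eigenvalue computation on $G$ certifies a logarithmic depth for the entire parameter class. The running time of Algorithm 2 is likewise bounded, for all parameters at once, by a property of $G$ alone. Section 4.3 shows that no other preprocessing, however expensive, gets past the Kesten–Stigum bound.

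## 4. Analysis

### 4.1. Below the Kesten–Stigum Bound

Bounding errors by sums over self-avoiding walks is the approach of Sinclair et al. (2013). The point here is that, on an expander, parameters of small Euclidean norm make these sums grow at rate about $\sqrt b\tanh\omega$, and not $b\tanh\omega$.

**Lemma 2.** *If $\|\theta_E\|_\infty\le\omega$, the intervals returned by Algorithm 1 have length at most $4\omega\Delta\sum_\gamma\prod_{e\in\gamma}\tanh J_e$. The sum runs over self-avoiding walks $\gamma$ of length $\ell$ that start at $v$.*

*Proof.* For $\ell=0$, $F_i$ lies between the smallest and largest value of $\theta_{vu_i}(a,c)-\theta_{vu_i}(a',c)$. This range has length at most $4\omega$. For $\ell>0$, suppose the intervals defining $\Pi_i$ have length at most $w_i$. Then $\Pi_i$ has Hilbert diameter at most $w_i$, so $F_i(\Pi_i)$ has length at most $w_i\tanh J_{vu_i}$ by (F1). The claim follows by induction, since $\mathcal M_i$ does not contain $v$. ∎

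**Lemma 3.** *Let $b\tanh^2\omega<1$. There are $L\in\mathbb N$ and $\delta,\eta_0>0$, depending only on $\Delta$ and $\omega$, with the following property. Let all eigenvalues of $G$ but the largest have modulus at most $2\sqrt b+\eta_0$, and let $\theta\in\Theta(\omega,\delta n)$. Then the sum in Lemma 2 is at most $\sqrt n\,2^{-m}$ for $\ell=mL$.*

*Proof.* Put $\tau=\tanh\omega$. Let $W_L(u,v)$ be the sum of $\prod_e\tanh J_e$ over non-backtracking walks of length $L$ from $u$ to $v$. The sum in question is at most $(W_L^m\mathbf 1)_v$, so it suffices to show $\|W_L\|\le\frac12$.

Call an edge *heavy* if $\tanh J_e>\zeta$, and let $U$ be the set of endpoints of heavy edges. Then $|U|\le2\delta n/\zeta^2$. A walk that uses only heavy edges starts and ends in $U$. Any other walk has weight at most $\zeta$. Hence, entrywise,

$$W_L\le\tau^LA_L[U]+\zeta A_L,$$

where $A_L[U]$ keeps only the rows and columns in $U$.

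The matrix $A_L$ has eigenvalue $\Delta b^{L-1}$ on the constant vector. By (1) and continuity, its other eigenvalues have modulus at most $3(L+1)b^{L/2}$ when $\eta_0$ is small. Thus

$$\|W_L\|\le3(L+1)(\tau\sqrt b)^L+\Delta b^{L-1}\big(2\delta/\zeta^2+\zeta\big).$$

Since $\tau\sqrt b<1$, we can choose $L$, then $\zeta$, then $\delta$ to make this at most $\frac12$. ∎

**Theorem 4.** *Deterministic approximation. Fix $q$, $\Delta\ge3$ and $\omega$ with $b\tanh^2\omega<1$. On every graph as in Lemma 3, and hence w.h.p. on $G$, a deterministic algorithm approximates $Z(\theta)$ within $1\pm\varepsilon$ in time $\mathrm{poly}(n/\varepsilon)$, for all $\theta\in\Theta(\omega,\delta n)$.*

*Proof.* Fix any $x$ and write $Z=\psi(x)/\prod_v\mathbb P(x_v\mid x_1,\dots,x_{v-1})$. Conditioning deletes vertices and changes vertex parameters, and neither operation increases the bound of Lemma 2. By Lemma 3, a depth $\ell=O(\ln(n/\varepsilon))$ gives intervals of length at most $\varepsilon/(4n)$. These determine each conditional probability within a factor $e^{\pm\varepsilon/(4n)}$. The cost is $O(n(q^2\Delta)^{\ell+1})$. ∎

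### 4.2. All Signings of a Random Graph

A *signing* is a symmetric matrix obtained from $A_G$ by changing the signs of some edges. There are $2^{\Delta n/2}$ signings. A union bound over them is not directly available, because a small dense subgraph creates a large eigenvalue with only polynomially small probability.

We instead construct a statistic of $G$ that has a small mean, but is huge as soon as one signing has many large eigenvalues. This is in the spirit of the entropy method of Backhausz & Szegedy (2019). The matrix $H$ below is the Bethe Hessian (Saade et al., 2014).

Fix $\eta\in(0,1)$. Put $\lambda_0=2\sqrt b+\eta/4$, and define $t\in(0,b^{-1/2})$ by $1/t+bt=\lambda_0$. For a signing $A$, let

$$H=g_t(A)=\frac t{1-t^2}(\lambda_0I-A).$$

In this subsection, $C$ and $R$ denote constants that depend only on $\Delta$ and $\eta$.

**Lemma 5.** *Let $G$ be typical and $n$ large, and let a signing $A$ have $k$ eigenvalues above $2\sqrt b+\eta$. Then there is $W\in\mathbb R^{n\times k}$, with rows $W_u$, such that*

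$$|W_u|^2\le R,\qquad W^\top W\preceq\frac nkI,\qquad \operatorname{tr}W^\top HW\le-\frac{t\eta n}2 .$$

*Proof.* Let the columns of $X$ be $k$ corresponding orthogonal eigenvectors, each of squared length $n/k$. Then $\sum_u|X_u|^2=n$ and $\operatorname{tr}X^\top(A-\lambda_0I)X\ge3\eta n/4$.

Put $R_1=8\Delta/\eta$ and $U=\{u:|X_u|^2>R_1\}$, so that $|U|\le n/R_1$. Let $z$ be supported on $U$, and let $\bar z$ be its entrywise modulus. Then

$$z^\top Az\le\bar z^\top A_G\bar z\le\big(2\sqrt b+\eta/8+\Delta|U|/n\big)|z|^2\le\lambda_0|z|^2. \tag{4}$$

We separate the long rows by the standard IMS cutoff. Put $\zeta^2=\eta/(4\Delta)$, and let $\vartheta_u$ be $\zeta\ln(|X_u|/\sqrt{R_1})$ clipped to $[0,\pi/2]$. Define $W_u=X_u\cos\vartheta_u$ and $W'_u=X_u\sin\vartheta_u$. Then $W_u=0$ whenever $|X_u|^2\ge R:=R_1e^{\pi/\zeta}$, which gives the first claim. The second holds because $W^\top W\preceq X^\top X$.

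Using $2(1-\cos\vartheta)\le\vartheta^2$ and $xy\ln^2(x/y)\le(x-y)^2$, we find

$$\begin{aligned}\operatorname{tr}X^\top AX-\operatorname{tr}W^\top AW-\operatorname{tr}W'^\top AW'&=2\sum_{uv\in E}A_{uv}\langle X_u,X_v\rangle\big(1-\cos(\vartheta_u-\vartheta_v)\big)\\&\le\zeta^2\sum_{uv\in E}(|X_u|-|X_v|)^2\le\frac{\eta n}4 .\end{aligned}$$

The matrix $W'$ is supported on $U$, so $\operatorname{tr}W'^\top(A-\lambda_0I)W'\le0$ by (4). Since $|W_u|^2+|W'_u|^2=|X_u|^2$, it follows that $\operatorname{tr}W^\top(A-\lambda_0I)W\ge\eta n/2$. ∎

**Lemma 6.** *Let $G$ be typical. For every signing $A$ there is a positive definite $\Sigma$ with unit diagonal and $\|\Sigma\|,\|\Sigma^{-1}\|\le C$ such that, uniformly in $A$,*

$$\operatorname{tr}H\Sigma=n+o(n),\qquad\ln\det\Sigma=\frac{\Delta n}2\ln(1-t^2)+o(n).$$

*Proof.* A closed walk in a tree crosses every edge an even number of times, so its signs cancel. Together with polynomial approximation on $[-\Delta,\Delta]$, this shows that for every continuous $F$,

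$$\sum_u\Big|F(A)_{uu}-\int F\,d\mu\Big|=o(n),\quad\text{uniformly in }A. \tag{5}$$

Let $\varphi(\lambda)=1/g_t(\min(\lambda,2\sqrt b))$. This function is continuous, lies between two positive constants on $[-\Delta,\Delta]$, and equals $1/g_t$ on $I$. By (2) and (5), $\Sigma_0=\varphi(A)$ satisfies both asymptotic identities.

Let $D=\operatorname{diag}(\Sigma_0)^{-1/2}$. By (2) and (5) again, $\sum_u|D_{uu}-1|=o(n)$. Passing from $\Sigma_0$ to $\Sigma=D\Sigma_0D$ therefore changes both quantities by $o(n)$. ∎

**Theorem 7.** *Few outliers for all weights. For $\Delta\ge3$ and $\eta>0$ there is $k=k(\Delta,\eta)$ such that the following holds w.h.p. Every symmetric matrix that is supported on the edges of $G$ and has entries in $[-1,1]$ has at most $k$ eigenvalues of modulus above $2\sqrt b+\eta$.*

*Proof.* We may assume $\eta<1$. We first treat positive eigenvalues of signings. Fix $\alpha\in(0,1)$ with $\alpha R\le0.1$ and $\Delta\alpha R^2\le t\eta/16$. An integer $K$ will be chosen after $\alpha$, and $k$ after $K$.

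*The statistic.* For $y,y'\in\mathbb R^K$ define

$$\rho(y,y')=(1-t^2)^{-K/2}\exp\frac{2t\langle y,y'\rangle-t^2|y|^2-t^2|y'|^2}{2(1-t^2)},\qquad\kappa(y,y')=\rho(y,y')+\rho(y,-y').$$

Put $\Lambda=16e^{2\alpha^2R^2K}$. Let $\mathcal Y$ be the set of matrices $Y\in\mathbb R^{n\times K}$ with $n^{-2}\sum_{u,v}\kappa(Y_u,Y_v)\le\Lambda$, the sum being over all ordered pairs. With $\Gamma$ the standard Gaussian measure, define

$$\Phi(G)=\int_{\mathcal Y}\prod_{uv\in E}\kappa(Y_u,Y_v)\,\Gamma(dY).$$

*Its mean.* Generate the pairing from a uniform permutation of the $S=\Delta n$ half-edges. For fixed $Y\in\mathcal Y$, bound the sum over permutations by the sum over all sequences of half-edges. The mean of the product is then at most $(S^2\Lambda)^{S/2}/S!$. So, in the configuration model,

$$\mathbb E\,\Phi\le e^{\Delta n}\Lambda^{\Delta n/2}. \tag{6}$$

*A lower bound.* Now fix a typical $G$ and a signing $A$ with $k$ eigenvalues above $2\sqrt b+\eta$. Expand the product of the $\kappa$'s and keep only the term that corresponds to $A$. This gives

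$$\Phi(G)\ge\int_{\mathcal Y}w(Y)\,dY,\qquad w(Y)=(2\pi)^{-nK/2}(1-t^2)^{-\Delta nK/4}e^{-\frac12\operatorname{tr}Y^\top HY}.$$

Take $W$ and $\Sigma$ from Lemmas 5 and 6. Let $\Xi\in\mathbb R^{k\times K}$ be standard Gaussian. Independently, let $N\in\mathbb R^{n\times K}$ have i.i.d. $\mathcal N(0,\Sigma)$ columns, and let $p$ be its density. Put

$$Y=\sqrt\alpha\,W\Xi+N,\qquad F=\ln w(Y)-\ln p(N).$$

For each fixed $\Xi$, a translation shows that $\int_{\mathcal Y}w=\mathbb E_N[\mathbb 1_{Y\in\mathcal Y}\,e^F]$. We show that each of the events "$F$ is large" and "$Y\in\mathcal Y$" has probability at least $3/4$.

By Lemmas 5 and 6,

$$\mathbb EF=K\Big[-\frac{\Delta n}4\ln(1-t^2)+\frac12\ln\det\Sigma-\frac12\operatorname{tr}H\Sigma+\frac n2-\frac\alpha2\operatorname{tr}W^\top HW\Big]\ge Kn\Big(\frac{\alpha t\eta}4-o(1)\Big).$$

Up to a constant, $F$ is a sum of $K$ independent Gaussian quadratic forms. In each of them, the part that is quadratic in $\Xi$ has variance at most $\|W^\top HW\|_F^2\le Cn^2/k$. The remaining parts have variance at most $Cn$. By Chebyshev's inequality, for large $k$ and $n$,

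$$\mathbb P\big(F\ge Kn\,\alpha t\eta/8\big)\ge3/4. \tag{7}$$

Next, the columns of $Y$ are i.i.d. Within one column, the entries $y_u,y_v$ are centered Gaussians. Their variances are $1+\alpha|W_u|^2$ and $1+\alpha|W_v|^2$, both in $[1,1.1]$, and their covariance is $c_{uv}=\Sigma_{uv}+\alpha\langle W_u,W_v\rangle$.

Write $\rho_1$ for $\rho$ with $K=1$. Since $t<2^{-1/2}$, the exponent of $\rho_1(y_u,\pm y_v)$ is at most

$$\frac{t}{2(1+t)}(y_u^2+y_v^2)\le0.21\,(y_u^2+y_v^2).$$

As $0.42\cdot1.1<\frac12$, Cauchy–Schwarz shows that these functions are uniformly integrable over all such covariance matrices. Hence $\mathbb E\rho_1(y_u,\pm y_v)$ is at most $C$, and it is uniformly continuous in the covariance matrix. When $c_{uv}=0$, a Gaussian integral gives

$$\mathbb E\rho_1(y_u,\pm y_v)=\big(1-t^2\alpha^2|W_u|^2|W_v|^2\big)^{-1/2}\le1+\alpha^2R^2 .$$

So there is $\xi>0$, independent of $K$, $k$ and $n$, such that $|c_{uv}|\le\xi$ implies $\mathbb E\rho_1\le1+2\alpha^2R^2$.

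Moreover $n^{-2}\sum_{u,v}c_{uv}^2\le C/n+2/k$. For large $k$ and $n$, the fraction of pairs with $|c_{uv}|>\xi$ is therefore at most $C^{-K}$. Consequently

$$\mathbb E\,n^{-2}\sum_{u,v}\kappa(Y_u,Y_v)\le2\big[(1+2\alpha^2R^2)^K+1\big]\le\Lambda/4,$$

and $\mathbb P(Y\in\mathcal Y)\ge3/4$. Together with (7), this yields $\Phi(G)\ge\frac12\exp(Kn\,\alpha t\eta/8)$.

*Conclusion for signings.* By (6) and Markov's inequality, the probability that the pairing is simple, typical, and has such a signing is at most

$$2\exp\Big(n\big[\Delta(1+\ln4)+K\Delta\alpha^2R^2-K\alpha t\eta/8\big]\Big)\le2\exp\Big(n\big[\Delta(1+\ln4)-K\alpha t\eta/16\big]\Big).$$

This tends to zero if $K$ is a large enough constant.

*General weights.* Apply the result with $\eta/2$ in place of $\eta$, and let $k_0$ be the resulting bound. Put $k_1=\lceil2k_0\Delta/\eta\rceil$. For every signing, the sum of the $k_1$ largest eigenvalues is at most

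$$k_0\Delta+k_1(2\sqrt b+\eta/2)\le k_1(2\sqrt b+\eta).$$

This sum is a convex function of the matrix, and every matrix in the theorem is a convex combination of signings. Hence its $k_1$-th largest eigenvalue is at most $2\sqrt b+\eta$. Negating the matrix handles the negative eigenvalues. ∎

**Theorem 8.** *Stochastic approximation. Fix $\Delta\ge3$ and $\omega<1/(4\sqrt b)$. W.h.p., $G$ has the following property. For every binary model with $\|\theta_E\|_\infty\le\omega$, Algorithm 2 approximates $Z(\theta)$ within $e^{\pm\varepsilon}$ with probability $1-e^{-n}$, and it samples from $\mathbb P_\theta$ within total variation $\varepsilon$. Both take time $\mathrm{poly}(n/\varepsilon)$.*

*Proof.* Choose $\eta$ so that $2s=2\omega(2\sqrt b+\eta)<1$. By Theorem 7, all but $k$ eigenvalues of $M+sI$ lie in $[0,2s]$. Its negative eigenvalues have total modulus at most $k\omega\Delta$. Apply (F2) with $1-1/c=2s$. ∎

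### 4.3. Above the Kesten–Stigum Bound

Assume $b\tanh^2\omega>1$. Fix a rational $\beta\in(0,\omega]$ such that $\tau=\tanh\beta$ satisfies $b\tau^2>1$.

We follow the plan of Sly (2010), in which two-phase gadgets represent the vertices of a Max-Cut instance. Here the gadgets cannot be placed in the graph. They have to be simulated on the graph that we are given. The key observation is that a percolation cluster can exceed $\sqrt n$ vertices inside a ball of volume much smaller than $n$, and two such clusters meet.

Put

$$c_0=\frac{1}{16}\Big(1-\frac1{b\tau}\Big),\qquad c_1=\frac{c_0^2}2,\qquad c_2=\tau^2c_1 .$$

A *dense tree* of depth $h$ is a union of root-to-leaf paths in the complete $b$-ary tree of depth $h$ that includes at least half of the leaves.

**Lemma 9.** *Take two disjoint dense trees of depth $h$. Let their leaves be among at most $S$ points, which are paired uniformly at random. Keep the pairs that join the two trees. Give tree edges the coupling $\beta$, and give the kept pairs the coupling $\operatorname{artanh}p$. Then the spins at the two roots have correlation at least $c_1$, except with probability*

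$$c_1^{-1}\exp\big(-p(b\tau)^{2h}/(64S)\big).$$

*Proof.* By (F3) it suffices to consider percolation. Let $X$ count the leaves of one tree that are connected to its root. Then

$$\mathbb EX\ge\frac{(b\tau)^h}2,\qquad\mathbb EX^2\le(b\tau)^{2h}\sum_{a\ge0}(b\tau)^{-a}.$$

By the Paley–Zygmund inequality, $X\ge m:=(b\tau)^h/4$ with probability at least $c_0$. So with probability at least $2c_1$, both roots reach $m$ leaves.

Condition on such a configuration, and reveal the partners of the first root's leaves one at a time. At least $m/2$ steps can be made during which at least $m/2$ of the second root's leaves remain unpaired. Each of these steps connects the roots with probability at least $pm/(2S)$. All of them fail with probability at most $e^{-pm^2/(4S)}$.

By Markov's inequality over the pairing, the percolation probability of "both roots reach $m$ leaves but are not connected" exceeds $c_1$ with probability at most $c_1^{-1}e^{-pm^2/(4S)}$. ∎

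A *hub* is a zero-field Ising model on an even number $N'$ of complete $b$-ary trees of a common depth $j\ge1$, together with a perfect matching of all their leaves. Tree edges have coupling $\beta$, and matching edges have coupling $\operatorname{artanh}c_2$. The roots are called *terminals*. The next proof uses the weak-limit argument behind the subsequence principle (Aldous, 1977).

**Lemma 10.** *There is a symmetric probability measure $\nu\ne\delta_0$ on $[-1,1]$ with the following property. For every $N$, some hub has $N$ terminals whose joint law is, pointwise, within a factor $2$ of*

$$\int\prod_{i=1}^N\frac{1+s\sigma_i}2\,\nu(ds).$$

*Proof.* Fix $N'$, and apply Lemma 9 with $S=N'b^j$ and $p=c_2$. The exponent is $-c_2(b\tau^2)^j/(64N')$, which tends to $-\infty$ as $j\to\infty$. So for large $j$, some matching gives every two terminals a correlation of at least $c_1$. The remaining edges of the hub do not affect this conclusion, because the bound comes from percolation.

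Let $N'\to\infty$, and pass to a subsequential limit of the terminal laws. We obtain a flip-symmetric sequence of spins $(\sigma_i)_{i\ge1}$ with all pair correlations at least $c_1$.

Along a subsequence of indices, $\sigma_i$ converges weakly in $L^2$ to a random variable $s\in[-1,1]$. Let $\nu$ be the law of $s$. Taking limits along this subsequence, innermost first, gives

$$\lim_{i_1}\cdots\lim_{i_N}\ \mathbb E\prod_{l\in T}\sigma_{i_l}=\mathbb E\,s^{|T|}\qquad\text{for all }T\subseteq\{1,\dots,N\}.$$

Thus $\nu$ is symmetric and $\mathbb Es^2\ge c_1$.

The right-hand sides are the moments of the mixture in the statement. So suitable terminals of a suitable hub approximate that mixture arbitrarily well. In any hub, every pattern of $N$ terminals has probability at least $(e^{-2b\beta}/2)^N$. Additive approximation therefore implies multiplicative approximation. ∎

Let $T_j^+$ be the complete $b$-ary tree of depth $j$ with one pendant vertex attached to the root and one attached to each leaf. The pendant vertices are called *ports*. Define $\gamma\in(0,1)$ by $b\tau^2=b^\gamma$, and put

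$$\delta_0=\gamma/4,\qquad h=\lfloor(1-\delta_0)\log_bn\rfloor,\qquad P=\lfloor n^{\delta_0/4}\rfloor .$$

**Lemma 11.** *Fix $j$. W.h.p., $G$ contains $P$ copies of $T_j^+$ and, rooted at each port $x$, a dense tree $T_x$ of depth $h$. All these subgraphs are disjoint, except that each port belongs to its own copy and its own tree.*

*Moreover, for any two ports $x\ne x'$ there is a* wire*, consisting of $T_x$, $T_{x'}$ and some edges between their leaves. With coupling $\beta$ on the wire, $\kappa_{xx'}:=\langle\sigma_x\sigma_{x'}\rangle\ge c_1$.*

*Proof.* In the configuration model, grow the copies and then the trees, starting from $P$ fixed roots and exposing one pair at a time. Abandon a planned vertex, with its descendants, in two cases: the half-edge that should lead to it has already been used, or that half-edge is paired to a vertex that has already been discovered. Reserve one further half-edge at each leaf of each $T_x$. Discard the leaf if this half-edge is used during the exploration.

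There are $O(Pb^h)=O(n^{1-3\delta_0/4})$ exposures in total. So each of these failures has probability $O(n^{-3\delta_0/4})$ at any given planned vertex. By a union bound, w.h.p. all copies of $T_j^+$ are complete.

A given leaf of $T_x$ is lost with probability $O(hn^{-3\delta_0/4})$. By Markov's inequality and a union bound over the $O(P)$ ports, w.h.p. every $T_x$ keeps at least half of its leaves.

The remaining half-edges, at most $\Delta n$ in number, are paired uniformly. Apply Lemma 9 to the reserved half-edges, with $p=\tau$. We have

$$(b\tau)^{2h}=b^{(1+\gamma)h}=\Omega(n^{1+\gamma/2}).$$

So the failure probability is $\exp(-\Omega(n^{\gamma/2}))$ for each pair of ports, and a union bound completes the proof. ∎

**Theorem 12.** *Hardness after preprocessing. Fix $\Delta\ge3$ and $\omega$ with $b\tanh^2\omega>1$. There are $\delta>0$ and sets $\mathcal G_n$, containing a fraction $1-o(1)$ of all $\Delta$-regular graphs on $n$ vertices, with the following property.*

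*Choose any $G_n\in\mathcal G_n$ for each large even $n$. Suppose a decoupled scheme for $(G_n)$ approximates $Z(\theta)$ within a factor $\exp(n^\delta)$ for all zero-field Ising models in $\Theta(\omega,n^{1-\delta})$. Then $\mathbf{NP}\subseteq\mathbf{P/poly}$.*

*Proof.* Let $m>0$ be the largest point in the support of $\nu$. We will choose a small rational $r\le\min(c_2,m,\frac12)$ and then a large integer $K$. Fix a hub from Lemma 10 for $N=3K$, with $N'$ trees of depth $j$. Let $\mathcal G_n$ consist of the graphs that satisfy Lemma 11 for this $j$.

The advice lists the subgraphs of Lemma 11. For every pair of ports it also lists the wire, the correlation $\kappa_{xx'}$, and the log-partition function of the wire, to precision $n^{-2}$.

*Simulating an edge.* Let ports $x,x'$ hang from vertices $u,u'$. Put coupling $\beta$ on their wire and on the edge $u'x'$. Put a coupling $a\in[-\beta,\beta]$ on the edge $ux$. Summing out the spins of the wire leaves a known constant times

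$$1+\tau\kappa_{xx'}\tanh(a)\,\sigma_u\sigma_{u'}.$$

By the choice of $a$, we can therefore realize $1+z\sigma_u\sigma_{u'}$ for any $|z|\le c_2$. Disjoint pairs of ports have disjoint wires, so this can be done for many pairs at once.

*The instance.* Let $G'=(V',E')$ be a cubic graph on $M\le P/N'$ vertices. For each vertex of $G'$, build one hub from $N'$ copies of $T_j^+$, simulating its matching edges with $z=c_2$. For each edge of $G'$, join $K$ pairs of terminals of the two hubs with $z=-r$. Each of the $3K$ chosen terminals of a hub is used once. Set all other couplings of $G_n$ to zero.

Only $O(n^{1-3\delta_0/4})$ couplings are nonzero, so $\theta\in\Theta(\omega,n^{1-\delta})$ for $\delta=\delta_0/8$ and large $n$. Rounding the couplings $a$ toward zero, with error $O(1/n)$ each, changes $\ln Z$ by $o(1)$.

By Lemma 10,

$$\big|\ln Z(\theta)-C_0-\ln Q\big|\le M\ln2+o(1),\qquad Q=\int\prod_{ii'\in E'}(1-rs_is_{i'})^K\prod_{i\in V'}\nu(ds_i),$$

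where $C_0$ can be computed from the advice.

*Decoding.* Put

$$\mathrm{OPT}=\max_{x\in\{\pm1\}^M}\sum_{ii'\in E'}(-x_ix_{i'})=2\,\mathrm{MaxCut}(G')-\frac{3M}2 .$$

We have $1-u\le e^{-u}$, and a multilinear function on $[-m,m]^M$ attains its maximum at a corner. Hence $\ln Q\le Krm^2\,\mathrm{OPT}$.

For a lower bound, take an optimal $x$ and restrict each $x_is_i$ to $[m-r,m]$. Using $\ln(1-u)\ge-u-u^2$ for $|u|\le\frac12$, we get

$$\ln Q\ge Kr\big(m^2\,\mathrm{OPT}-3r|E'|\big)+M\ln\nu([m-r,m]).$$

The last logarithm is finite and does not depend on $K$. Choose $r$ small and then $K$ large. Then $(\ln Z(\theta)-C_0)/(Krm^2)$ is within $\gamma_0M/2$ of $\mathrm{OPT}$. A fixed rational approximation of the constant $m$ is enough to evaluate this expression with a further error of $\gamma_0M/4$.

Given an instance of (F4), take $n$ polynomially large. Let $G'$ consist of as many disjoint copies of the instance as fit, so that $M=\Theta(n^{\delta_0/4})$. An additive error of $n^\delta$ in $\ln Z$ is then $o(M)$, and the scheme solves the problem in (F4). Amplifying its success probability and fixing its random bits gives polynomial-size circuits. ∎

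## 5. Numerical Values

We report no experiments. Table 1 evaluates the bounds on $\omega$. Theorem 8 goes beyond the worst-case threshold for all $\Delta\ge18$. Theorem 4 does so, within its Euclidean budget, for every $\Delta\ge3$.

*Table 1. Bounds on $\omega$ for $\Delta$-regular structures.*

| Structure and parameters | Bound | $\Delta=3$ | $\Delta=26$ | $\Delta=101$ |
|---|---|---|---|---|
| Worst-case graph, binary; exact threshold (earlier work) | $\operatorname{artanh}(1/b)$ | 0.549 | 0.040 | 0.010 |
| Random graph, $\lVert\theta_E\rVert_2^2\le n/\ln n$; exact threshold (Theorems 4 and 12) | $\operatorname{artanh}(1/\sqrt b)$ | 0.881 | 0.203 | 0.100 |
| Random graph, binary, no Euclidean constraint; sufficient (Theorem 8) | $1/(4\sqrt b)$ | 0.177 | 0.050 | 0.025 |

**Conclusion.** On almost every regular structure of large degree, the range of parameters that can be handled all at once is of order $\Delta^{-1/2}$. Under a suitable Euclidean budget, and for every $\Delta\ge3$, its boundary is exactly the Kesten–Stigum bound. Preprocessing into polynomial-size advice cannot move that boundary unless $\mathbf{NP}\subseteq\mathbf{P/poly}$. The exponents in our running times are constants, but they are very large, especially in Theorem 8. It remains open whether the Kesten–Stigum bound is also the threshold without a Euclidean constraint, and what happens at the bound itself.

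## References

Aldous, D. Limit theorems for subsequences of arbitrarily-dependent sequences of random variables. *Z. Wahrsch. Verw. Gebiete*, 40, 1977.

Alimonti, P. and Kann, V. Some APX-completeness results for cubic graphs. *Theoretical Computer Science*, 237, 2000.

Anari, N., Koehler, F., and Vuong, T.-D. Trickle-down in localization schemes and applications. *STOC*, 2024.

Backhausz, Á. and Szegedy, B. On the almost eigenvectors of random regular graphs. *Annals of Probability*, 47, 2019.

Birkhoff, G. Extensions of Jentzsch's theorem. *Transactions of the AMS*, 85, 1957.

Bollobás, B. A probabilistic proof of an asymptotic formula for the number of labelled regular graphs. *European Journal of Combinatorics*, 1, 1980.

Chandrasekaran, V., Srebro, N., and Harsha, P. Complexity of inference in graphical models. *UAI*, 2008.

Eldan, R., Koehler, F., and Zeitouni, O. A spectral condition for spectral gap: fast mixing in high-temperature Ising models. *Probability Theory and Related Fields*, 182, 2022.

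Feige, U. and Jozeph, S. Universal factor graphs. *ICALP*, 2012.

Friedman, J. A proof of Alon's second eigenvalue conjecture and related problems. *Memoirs of the AMS*, 195, 2008.

Galanis, A., Štefankovič, D., and Vigoda, E. Inapproximability of the partition function for the antiferromagnetic Ising and hard-core models. *Combinatorics, Probability and Computing*, 25, 2016.

Gamarnik, D. and Katz, D. Correlation decay and deterministic FPTAS for counting colorings of a graph. *Journal of Discrete Algorithms*, 12, 2012.

Grimmett, G. *The Random-Cluster Model*. Springer, 2006.

Kesten, H. and Stigum, B. P. Additional limit theorems for indecomposable multidimensional Galton–Watson processes. *Annals of Mathematical Statistics*, 37, 1966.

Koehler, F., Lee, H., and Risteski, A. Sampling approximately low-rank Ising models: MCMC meets variational methods. *COLT*, 2022. arXiv:2202.08907.

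Kolla, A., Makarychev, K., and Makarychev, Y. How to play unique games against a semi-random adversary. *FOCS*, 2011.

Marcus, A., Spielman, D., and Srivastava, N. Interlacing families I: bipartite Ramanujan graphs of all degrees. *Annals of Mathematics*, 182, 2015.

Mohanty, S., O'Donnell, R., and Paredes, P. Explicit near-Ramanujan graphs of every degree. *STOC*, 2020.

Piatkowski, N. and Morik, K. Stochastic discrete Clenshaw-Curtis quadrature. *ICML*, 2016.

Saade, A., Krzakala, F., and Zdeborová, L. Spectral clustering of graphs with the Bethe Hessian. *NIPS*, 2014.

Sinclair, A., Srivastava, P., and Yin, Y. Spatial mixing and approximation algorithms for graphs with bounded connective constant. *FOCS*, 2013.

Sly, A. Computational transition at the uniqueness threshold. *FOCS*, 2010.

Sly, A. and Sun, N. The computational hardness of counting in two-spin models on $d$-regular graphs. *FOCS*, 2012.

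Weitz, D. Counting independent sets up to the tree threshold. *STOC*, 2006.

Zhang, J., Liang, H., and Bai, F. Approximating partition functions of the two-state spin system. *Information Processing Letters*, 111, 2011.
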